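# Random Recoverability: Individual Welfare from Noisy Equilibrium Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what noisy observations of equilibrium prices and endowments reveal about individual preferences when consumption is unobserved. The data are $n$ independent equilibria of a smooth exchange economy with $L+1$ goods, recorded with arbitrary errors of size at most $\varepsilon$. On compact parts of the region where prices and incomes have a density bounded below, with high probability every economy that fits the data predicts market demand to within order $\sqrt\varepsilon+n^{-\alpha}$, for any $\alpha<1/(L+2)$. The fitting economies need only have continuous, locally nonsatiated utilities. Up to a logarithm, the same bound holds for the money-metric welfare of each consumer whose Engel curves are nowhere planar. The exponents do not depend on the number of consumers. Under nondegeneracy and bounded density conditions they cannot be improved, even if individual consumption is observed. A central step is a sharp stability theorem: an error $\eta$ in market demand causes an error of order at most $\eta\log(1/\eta)$ in such a consumer's welfare. Applications concern multiplicity of equilibria and estimation with errors of fixed size.

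## 1 Introduction

Who gains from a change in endowments depends on preferences, while market data often record only prices and resources. Revealed preference theory connects the two. Brown and Matzkin (1996) showed that finitely many observations of prices and individual endowments can refute the competitive model. Chiappori, Ekeland, Kübler, and Polemarchakis (2004) showed that, under a rank condition on income effects, the equilibrium manifold locally determines every consumer's preferences. Their argument differentiates the manifold several times, so it requires exact knowledge of an open piece of it.

Shannon (2024) brings errors into this problem. She shows that an equilibrium manifold with positive reach can be estimated in Hausdorff distance from suitably noisy data. With $m$ consumers and $L+1$ goods, her rate is $(\log n/n)^{1/N}$, where $N=L+m(L+1)$. This raises two questions. Hausdorff distance does not control derivatives, so does such an estimate say anything about preferences? And must the exponent deteriorate as consumers are added?

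This paper answers both questions. Suppose $n$ equilibria of a smooth economy are drawn at random. All but $k$ are recorded with errors of size at most $\varepsilon$, and the rest are arbitrary. Consider every economy with continuous, locally nonsatiated utilities that fits the data to this tolerance. The main result shows that with high probability, on compact subsets of the sampled region, each of them has market demand within order

$$\sqrt\varepsilon+(k/n)^{1/(L+2)}+n^{-\alpha}$$

of the truth, for any $\alpha<1/(L+2)$. Up to a logarithm, each also assigns the correct compensating and equivalent variations, to the same accuracy, to every consumer whose Engel curves are nowhere planar. That condition requires at least three goods. Under nondegeneracy and bounded density conditions, a lower bound of order $\sqrt\varepsilon+n^{-1/(L+2)}$ holds even when individual consumption is observed. For these consumers, then, hiding consumption inside a market does not change the exponents of revealed preference welfare bounds.

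The underlying observation is that optimization supplies the regularity that estimation needs. A rival economy may have discontinuous, set-valued demand, but its expenditure functions are concave. This is enough to turn a uniform error $\eta$ in market demand into a welfare error of order $\eta\log(1/\eta)$, and this modulus is exact. The weak axiom, combined with the additivity of market demand, then removes $m$ from the sampling exponent. The constants do depend on $m$ and on the true economy, and no claim is made about efficient computation.

Several papers study recovery from equilibrium data. Balasko (2004) and Matzkin (2005) give further identification results for exact observations. The closest finite-data work is Kübler, Malhotra, and Polemarchakis (2021). Assuming identification, they show that an error-free sample that becomes dense eventually reveals each strict preference and predicts approximate equilibria. They give no rates. For a single consumer, Mas-Colell (1978) proves convergence of rationalizing preferences, Varian (1982) develops revealed preference bounds, and Beigman and Vohra (2006) obtain sample bounds under a Lipschitz restriction on candidate demands. Chambers, Echenique, and Lambert (2021) treat noisy binary choice. Here individual choices are unobserved, all variables contain errors, and rival economies satisfy no smoothness restriction.

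The proofs borrow several ideas. Chiappori et al. (2004) observed that market demand determines individual demand up to a function of prices, which Slutsky symmetry then removes. The averaging argument that makes this quantitative, and the logarithmic example, follow the pattern of rigidity estimates in elasticity such as John (1961). The iteration in the sampling argument resembles the analysis of expander codes in Sipser and Spielman (1996). The lower bound combines the construction of Afriat (1967) with the path counting familiar from first-passage percolation.

Section 2 sets up the model. Section 3 proves the stability theorem. Section 4 gives the upper and lower bounds for random data, and section 5 gives applications. The remaining proofs are in the appendix.

## 2 Preliminaries

There are $m$ consumers and $L+1$ goods. The last good is the numeraire. For $p\in\mathbf R^L_{++}$, write $\bar p:=(p,1)$. An *economy* $\mathcal E=(U_1,\dots,U_m)$ is a list of continuous, locally nonsatiated utility functions on $\mathbf R^{L+1}_+$.

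A *budget* is a pair $(p,w)$ with $w>0$. Let $f_i(p,w)\subseteq\mathbf R^L_+$ be the set of consumer $i$'s optimal bundles with the last coordinate deleted. By Walras' Law, $x\in f_i(p,w)$ stands for the bundle $\bar x=(x,w-p\cdot x)$, which costs $w+(q-p)\cdot x$ at prices $q$. The sets $f_i(p,w)$ are nonempty. On compact sets of budgets they are bounded, uniformly over all utility functions.

For $\mathbf w=(w_1,\dots,w_m)$, market demand is $F(p,\mathbf w):=\sum_if_i(p,w_i)$. For an endowment profile $\omega\in\mathbf R^{m(L+1)}_{++}$, let $X(\omega)$ be the total endowment of the first $L$ goods, and set

$$\pi(p,\omega):=(p,\bar p\cdot\omega_1,\dots,\bar p\cdot\omega_m).$$

The equilibrium set is

$$M(\mathcal E):=\{(p,\omega):X(\omega)\in F(\pi(p,\omega))\}\subseteq\mathbf R^N.$$

Let $v_i$ denote indirect utility. Welfare is measured by

$$e_i(q;p,w):=\min\{\bar q\cdot\bar x:U_i(\bar x)\ge v_i(p,w)\},$$

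the income needed at prices $q$ to be as well off as at $(p,w)$. This function determines compensating and equivalent variations and the consumer's ranking of budgets.

**Definition 1.** A consumer is *smooth* if $f_i$ is a $C^1$ function with locally Lipschitz derivative. An economy is smooth if all its consumers are. A smooth consumer is *nondegenerate* if at every budget the chosen bundle is strictly positive and the Slutsky matrix $D_pf_i+(\partial_wf_i)f_i^{\top}$ is negative definite.

The next lemma collects the standard facts that we need.

**Lemma 1.** *For any consumer:*

*(i) If $x\in f_i(p,w)$, $x'\in f_i(q,y)$, and $(q-p)\cdot x\le y-w$, then $(q-p)\cdot x'\le y-w$.*

*(ii) The function $e:=e_i(\cdot\,;p,w)$ is concave, and*

$$w\min_\ell(\bar q_\ell/\bar p_\ell)\le e(q)\le w\max_\ell(\bar q_\ell/\bar p_\ell).$$

*Moreover $e_i(\cdot\,;q,e(q))=e$ for every $q$, and $\nabla e(q)\in f_i(q,e(q))$ for almost every $q$. In particular, when $p,q,w$ range over compact sets, $e$ is Lipschitz with a constant independent of the utility function.*

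*(iii) If the consumer is smooth, then $e$ is $C^2$ and its Hessian is the Slutsky matrix at $(q,e(q))$. On compact sets, the difference quotients of $w\mapsto e_i(q;p,w)$ lie between two positive constants.*

From now on $\mathcal E$ is a fixed smooth economy, the true one. An arbitrary rival economy is denoted $\mathcal E'$, with associated $f_i'$, $F'$, and $e_i'$. Positive constants $c$ and $C$ may change from line to line and may depend on all fixed objects. They never depend on $\mathcal E'$, the sample size, or the size of the errors.

Take as coordinates $\pi(p,\omega)$, the first $L$ components of $\omega_1,\dots,\omega_{m-1}$, and $X(\omega)$. Then $M(\mathcal E)$ is an open piece of the graph $X=F(p,\mathbf w)$. Thus it is a $C^1$ manifold on which $\pi$ is a coordinate projection, and in particular an open map; see Balasko (1988).

Let $K\subseteq\mathbf R^L_{++}\times\mathbf R^m_{++}$ be compact, and let $K_i$ be its projection on the coordinates $(p,w_i)$. The rival's *market demand error* is

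$$D(\mathcal E',K):=\sup\{|x-F(p,\mathbf w)|:(p,\mathbf w)\in K,\ x\in F'(p,\mathbf w)\}.$$

Its *welfare error* for consumer $i$ is

$$D_i(\mathcal E',K):=\sup|e_i'(q;p,w)-e_i(q;p,w)|.$$

This supremum is over all $(q,p,w)$ for which the graph of $e_i(\cdot\,;p,w)$ over the segment from $p$ to $q$ lies in $K_i$. Both errors are bounded uniformly in $\mathcal E'$. Hence each upper bound below needs proof only when its right side is small.

## 3 Stability

This section shows that market demand controls individual welfare. Fix an open set $\Omega\subseteq\mathbf R^L_{++}\times\mathbf R^m_{++}$.

**Definition 2.** Consumer $i$ is *twisted on* $\Omega$ if, for each $(p,\mathbf w)\in\Omega$ and each open interval $I\ni w_i$, the vectors $\partial_wf_i(p,y)$, $y\in I$, do not all lie on one affine line. Consumer $i$ is *distinguishable on* $\Omega$ if either $i$ is twisted or all the other consumers are.

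Being twisted means that none of these arcs of the Engel curve lies in a two-dimensional plane in $\mathbf R^{L+1}$. It is implied by the rank condition of Chiappori et al. (2004), under which $\partial_w^2f_i$ and $\partial_w^3f_i$ are linearly independent.

**Example 1: Additive Utility** Let $U_i(\bar x)=\sum_\ell\bar x_\ell^{\gamma_\ell}$, where the exponents lie in $(0,1)$ and take at least three values. This consumer is smooth and nondegenerate. At fixed prices, demand for good $\ell$ is proportional to $\lambda^{-1/(1-\gamma_\ell)}$, where $\lambda$ is the multiplier on the budget constraint. Distinct powers of $\lambda$, including the constant, are linearly independent on every interval. Thus the consumer is twisted everywhere. $\diamondsuit$

Write $\hat\eta:=\eta\log(1/\eta)$.

**Theorem 1.** *Let $\mathcal E$ be smooth and let consumer $i$ be distinguishable on $\Omega$. Let $K,K'\subseteq\Omega$ be compact, with $K\subseteq\operatorname{int}K'$. There is a constant $C$ such that for every $\eta\in(0,\frac12]$ and every economy $\mathcal E'$ with $D(\mathcal E',K')\le\eta$,*

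$$D_i(\mathcal E',K)\le C\eta\log(1/\eta).$$

*In addition, $|x-f_i(p,w)|\le C\sqrt{\hat\eta}$ for all $(p,w)\in K_i$ and $x\in f_i'(p,w)$.*

The main step shows that the rival's error in individual demand is locally close to the gradient of a small function.

**Lemma 2.** *Let $i$ be twisted on $\Omega$ and let $(p^*,\mathbf w^*)\in\operatorname{int}K'$. There are an open ball $B\ni p^*$, an open interval $I\ni w_i^*$, and a constant $C$ with the following property. If $0<\eta\le\frac14$ and $D(\mathcal E',K')\le\eta$, then some Lipschitz function $a:B\to\mathbf R$ satisfies*

$$|a(q)|\le C\hat\eta\quad\text{and}\quad|x-f_i(q,y)-\nabla a(q)|\le C\hat\eta\tag{1}$$

*for almost every $q\in B$, all $y\in I$, and all $x\in f_i'(q,y)$.*

*Proof.* Choose $I$ and a ball $B=B_\rho(p^*)$ so that $B\times I$, with the other incomes fixed at $\mathbf w^*_{-i}$, lies in $K'$. The radius $\rho$ will be reduced below, and the constants will not depend on it. Holding the other rival consumers' choices fixed gives

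$$\big|(x-f_i(q,y))-(\tilde x-f_i(q,\tilde y))\big|\le2\eta\tag{2}$$

whenever $q\in B$, $y,\tilde y\in I$, $x\in f_i'(q,y)$, and $\tilde x\in f_i'(q,\tilde y)$.

Choose $y_0,y_1,y_2\in I$ such that the vectors $\partial_wf_i(p^*,y_j)$ are affinely independent. Define

$$a_j(q):=e_i'(q;p^*,y_j)-e_i(q;p^*,y_j),\qquad A_j(q):=\partial_wf_i(q,e_i(q;p^*,y_j)).$$

For $j=1,2$, set $b_j:=a_j-a_0$ and $V_j:=A_j-A_0$. For small $\rho$, all six expenditure functions take values in $I$ on $B$, whatever $\mathcal E'$ is. The fields $A_j$ are Lipschitz, and $V_1,V_2$ are uniformly linearly independent on $B$.

Let $S:=\max_j\sup_B|a_j|$ and $h:=\eta+S^2$. Each $a_j$ vanishes at $p^*$ and has Lipschitz constant at most $C$. So $S\le C\rho$, and we may assume $h\le\frac12$.

By Lemma 1 and Taylor's formula, almost everywhere $\nabla a_j-a_jA_j$ differs by $O(S^2)$ from

$$\nabla e_i'(q;p^*,y_j)-f_i(q,e_i'(q;p^*,y_j)).$$

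By (2), these three vectors are within $2\eta$ of each other. Thus for $j=1,2$,

$$\nabla b_j=Y_j+\sigma_j,\qquad Y_j:=a_0V_j+b_jA_j,\qquad|\sigma_j|\le Ch.\tag{3}$$

In particular $|\nabla b_j|\le C(S+h)$, and hence $|b_j|\le C\rho(S+h)$.

Write $\operatorname{curl}Y:=(\partial_sY^t-\partial_tY^s)_{s<t}$ and $\zeta\wedge V:=(\zeta^sV^t-\zeta^tV^s)_{s<t}$. The field $Y_j$ is Lipschitz, and a gradient has zero curl as a distribution. So (3) implies

$$\Big|\int\varphi\operatorname{curl}Y_j\Big|\le Ch\int|\nabla\varphi|$$

for every Lipschitz $\varphi$ with compact support in $B$. By the product rule,

$$\operatorname{curl}Y_j=\nabla a_0\wedge V_j+O(S+h)$$

almost everywhere. The linear map $\zeta\mapsto(\zeta\wedge V_1(q),\zeta\wedge V_2(q))$ is injective, since no nonzero vector is parallel to both $V_1(q)$ and $V_2(q)$. Its least squares left inverse is bounded and Lipschitz in $q$. Multiplying test functions by the entries of this inverse gives

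$$\Big|\int\Phi\cdot\nabla a_0\Big|\le Ch\int|D\Phi|+C(S+h)\int|\Phi|\tag{4}$$

for every smooth vector field $\Phi$ with compact support in $B$.

Fix a smooth probability density $\psi$ with compact support in the open unit ball. For $q\in B$ and $t\in[0,1]$, set

$$g(t):=\int a_0\big((1-t)q+t(p^*+\rho\zeta)\big)\psi(\zeta)\,d\zeta.$$

Then $g(0)=a_0(q)$, the value $g(1)$ does not depend on $q$, and $g$ has Lipschitz constant at most $C\rho$. For $t>0$, we have $g'(t)=\int\Phi_t\cdot\nabla a_0$, where

$$\Phi_t\big((1-t)q+t(p^*+\rho\zeta)\big):=(t\rho)^{-L}(p^*-q+\rho\zeta)\psi(\zeta).$$

This field has compact support in $B$, with $\int|\Phi_t|\le2\rho$ and $\int|D\Phi_t|\le C/t$. Use the Lipschitz bound on $[0,h]$ and (4) on $[h,1]$ to obtain

$$|a_0(q)-g(1)|\le Ch\log(1/h)+C\rho S.$$

This also holds at $q=p^*$, where $a_0$ vanishes. Together with the bound on $b_j$, it gives

$$S\le Ch\log(1/h)+C\rho S\le C\hat\eta+CS^2\log(1/S^2)+C\rho S.$$

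Since $S\le C\rho$, we can fix $\rho$, independently of $\mathcal E'$ and $\eta$, so that the last two terms sum to at most $S/2$. Then $S\le C\hat\eta$.

Finally, (2) gives $x-f_i(q,y)=\nabla a_0(q)+O(S+\eta)$ for almost every $q$. Thus $a:=a_0$ satisfies (1). $\square$

*Proof of Theorem 1.* The conclusion of Lemma 2 holds for every distinguishable consumer. Indeed, if all $j\ne i$ are twisted, apply the lemma to each of them on a common ball, and let $a$ be minus the sum of their functions. Then (1) for $i$ follows from $D(\mathcal E',K')\le\eta$.

Cover $K_i$ by finitely many of the resulting sets $B\times I$. By compactness and Lemma 1(ii), there is $\rho>0$ with the following property. If $(p,w)\in K_i$ and $|w'-w|\le\rho$, then the graphs of $e_i(\cdot\,;p,w)$ and $e_i'(\cdot\,;p,w')$ over $B_\rho(p)$ lie in a single such set.

By (1), the function $b:=e_i'(\cdot\,;p,w')-e_i(\cdot\,;p,w)-a$ satisfies $|\nabla b|\le C|b|+C\hat\eta$ almost everywhere on this ball. Apply Gronwall's inequality along almost every ray from $p$, and extend by continuity. This gives

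$$|e_i'(q;p,w')-e_i(q;p,w)|\le C(|w'-w|+\hat\eta)\qquad\forall q\in B_\rho(p).$$

Any segment in the definition of $D_i$ can be cut into a bounded number of pieces shorter than $\rho$. Apply this estimate successively, restarting both expenditure functions at each endpoint by Lemma 1(ii). For small $\eta$ the accumulated error stays below $\rho$, and the first claim follows.

For the second claim, apply the first to a compact neighborhood of $K$ inside $\operatorname{int}K'$. For $x\in f_i'(p,w)$ and $q$ near $p$,

$$w+(q-p)\cdot x\ge e_i'(q;p,w)\ge w+(q-p)\cdot f_i(p,w)-C|q-p|^2-C\hat\eta.$$

Take $q-p$ of length $\sqrt{\hat\eta}$ in the direction of $f_i(p,w)-x$. $\square$

The logarithm in the welfare bound cannot be removed.

**Theorem 2.** *Let $\mathcal E$ be smooth, with consumers 1 and 2 nondegenerate. Let $K\subseteq K'$ be compact sets with nonempty interior. There is $c>0$ such that for every sufficiently small $\eta>0$, some economy $\mathcal E'$ satisfies*

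$$D(\mathcal E',K')\le\eta\quad\text{and}\quad D_1(\mathcal E',K)\ge c\eta\log(1/\eta).$$

**Remark:** Some restriction on Engel curves is needed in Theorem 1. Suppose two nondegenerate consumers have the same homothetic preferences, with expenditure function $ub(q)$. On the relevant compact range, replace their expenditure functions by $ub(q)+a(q)$ and $ub(q)-a(q)$, with $a$ small in $C^2$. Market demand there is unchanged, while welfare generally is not.

## 4 Random Recoverability

We now turn to finite data. Let $z_1,\dots,z_n$ be iid draws from a probability measure $\nu$ with compact support in $M(\mathcal E)$. These are the true equilibria behind the observations.

**Definition 3.** The measure $\nu$ *covers* the open set $\Omega$ if, on each compact subset of $\Omega$, the distribution of $\pi(z_t)$ dominates a positive multiple of Lebesgue measure.

Let $Z:=F\circ\pi-X$ be true excess demand. An equilibrium is *regular* if $D_pZ$ is nonsingular there.

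**Example 2: Random Endowments** Let $(p^*,\omega^*)$ be a regular equilibrium. Suppose endowments have a density bounded below near $\omega^*$, and the branch through $p^*$ is selected with conditional probability bounded below. Near this point $\omega$ is a $C^1$ chart for $M(\mathcal E)$, and in the chart of section 2 the map $\pi$ is a projection. Thus $\nu$ covers a neighborhood of $\pi(p^*,\omega^*)$. No other branch needs to be sampled. $\diamondsuit$

**Definition 4.** A data set $O_n=(o_1,\dots,o_n)$ in $\mathbf R^N$ is an $(\varepsilon,k)$*-sample* if $|o_t-z_t|\le\varepsilon$ for all but at most $k$ indices. An economy $\mathcal E'$ $(\varepsilon,k)$*-rationalizes* $O_n$ if, for all but at most $k$ indices, there is $z_t'\in M(\mathcal E')$ with $|o_t-z_t'|\le\varepsilon$.

The errors may be biased, and may be chosen after seeing the whole sample. The allowance $k$ accommodates gross errors and unbounded noise. The true economy always $(\varepsilon,k)$-rationalizes an $(\varepsilon,k)$-sample. So the range of predictions made by the rationalizing economies always contains the truth, and its definition involves no bound on reach or smoothness. The main theorem shows that this range is narrow.

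**Theorem 3.** *Let $\mathcal E$ be smooth, let $\nu$ cover $\Omega$, and let $K\subseteq\Omega$ be compact. Fix $0<\alpha<1/(L+2)$, and set $\beta:=\frac12(1-\alpha(L+2))$. There is a constant $C$ with the following property. Suppose $n\ge1$, $\varepsilon\ge0$, and $k\ge0$ satisfy*

$$r_n:=\sqrt\varepsilon+(k/n)^{1/(L+2)}+n^{-\alpha}\le\tfrac12.$$

*Then with probability at least $1-C\exp(-n^\beta)$, for every $(\varepsilon,k)$-sample and every economy $\mathcal E'$ that $(\varepsilon,k)$-rationalizes it:*

*(i) $D(\mathcal E',K)\le Cr_n$;*

*(ii) for each consumer $i$ distinguishable on $\Omega$,*

$$D_i(\mathcal E',K)\le Cr_n\log(1/r_n),$$

*and $|x-f_i(p,w)|\le C\sqrt{r_n\log(1/r_n)}$ for all $(p,w)\in K_i$ and $x\in f_i'(p,w)$.*

Part (ii) follows from Theorem 1 and part (i), applied to a larger compact set. Part (i) is proved in the appendix, and the idea is as follows.

By Lemma 1(i), a single observation checks the rival's market demand at $(p,\mathbf w)$ in a given direction, to accuracy $r$, provided it is well placed. Its prices must be displaced by about $r$ in that direction, and each of its incomes must compensate for the displacement to within $r^2$. Such an observation has probability of order $r^{L+2m}$, so this argument still gives an exponent that deteriorates with $m$.

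The proof instead places only one consumer's income precisely, at a cost of $r^{L+2}$. The other incomes may fall anywhere the rival's error is close to its median. Random sampling prevents the exceptional incomes of one consumer from being matched only with exceptional incomes of the others, unless the latter are far more numerous. As the threshold for being exceptional is raised, the exceptional sets therefore shrink by a factor $n^\beta$ at each step. They are empty after a bounded number of steps.

**Remark:** The proof of (i) does not use optimization by the true consumers. It applies to any locally Lipschitz individual demand functions satisfying Walras' Law. Consider the test that rejects when no economy $(\varepsilon,k)$-rationalizes an $(\varepsilon,k)$-sample. It never rejects a true equilibrium model. It rejects with probability at least $1-C\exp(-n^\beta)$ when such demands generate the data and $D(\mathcal E',K)>Cr_n$ for every economy $\mathcal E'$.

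The next result shows that the exponents of $\varepsilon$ and $n$ are optimal for both market demand and welfare.

**Theorem 4.** *Let $\mathcal E$ be smooth and consumer $i$ nondegenerate. Suppose $(p,\bar p\cdot\omega_i)$ has a bounded density under $\nu$, and let $K$ be compact with nonempty interior. There are $c,\varepsilon_0>0$ such that the following holds with probability tending to one as $n\to\infty$. For each $\varepsilon\in[0,\varepsilon_0]$ there is an economy $\mathcal E'$, obtained by replacing $U_i$ with a concave and strictly increasing function, such that:*

*(i) for every $t$, $\mathcal E'$ has an equilibrium within $\varepsilon/2$ of $z_t$, at which each consumer's bundle is within $\varepsilon/2$ of the true bundle at $z_t$;*

*(ii) both $D(\mathcal E',K)$ and $D_i(\mathcal E',K)$ are at least $c(\sqrt\varepsilon+n^{-1/(L+2)})$.*

This economy $(\varepsilon,0)$-rationalizes every $(\varepsilon/2,0)$-sample. It would still fit if individual consumption were recorded to the same accuracy.

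**Remark:** Theorem 4 concerns the width of the set of all rationalizing economies. An estimator that imposes smoothness on its candidates may converge faster. Theorems 3 and 4 do not settle the endpoint $\alpha=1/(L+2)$, the need for the logarithm with finite data, the optimality of the term in $k$, or the optimal rate for individual demand.

## 5 Applications

The first application concerns multiplicity. Shannon (2024, Theorem 9) counts equilibria using homology when every branch is sampled over an interval of regular endowments. Theorem 3 gives information about exact equilibria at endowments that need not be sampled at all.

**Theorem 5.** *Under the assumptions of Theorem 3, let $p^1,\dots,p^J$ be distinct regular equilibrium prices of $\mathcal E$ at an endowment profile $\omega^*$, with each $\pi(p^j,\omega^*)\in\Omega$. If $r_n$ is sufficiently small, the following holds with probability at least $1-C\exp(-n^\beta)$. Every economy with quasiconcave utilities that $(\varepsilon,k)$-rationalizes an $(\varepsilon,k)$-sample has, at $\omega^*$, an equilibrium price within $Cr_n$ of each $p^j$. In particular, it has at least $J$ equilibria there.*

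*Proof.* Apply Theorem 3 to a compact neighborhood of the points $\pi(p^j,\omega^*)$. The rival's excess demand $Z'(\cdot,\omega^*)$ is upper hemicontinuous, with nonempty compact convex values. Near $p^j$, all its values are within $\eta:=Cr_n$ of $Z(\cdot,\omega^*)$.

Let $A:=D_pZ(p^j,\omega^*)$ and $\rho:=2\|A^{-1}\|\eta$. For small $\eta$ and $|p-p^j|\le\rho$,

$$|p-A^{-1}Z(p,\omega^*)-p^j|\le\rho/2.$$

Hence $p\mapsto p-A^{-1}Z'(p,\omega^*)$ maps this closed ball into itself. By Kakutani's theorem, the ball contains an equilibrium price. The $J$ balls are disjoint for small $\eta$. $\square$

**Remark:** Brown and Shannon (2000) show that finite data cannot refute local uniqueness. By Theorem 5, noisy data can refute global uniqueness, even when equilibrium is unique at every sampled endowment. Indeed, using the equilibrium allocation at $(p^j,\omega^*)$ as the endowment leaves the value of $\pi$ unchanged. It therefore suffices to sample near these no-trade endowments, where under the usual smoothness assumptions equilibrium is regular and unique (Balasko, 1988).

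The second application shows that Hausdorff approximation of the equilibrium set determines welfare. Fix $0\ll\omega^1\ll\omega^2$. Let $M$ and $M'$ be the parts of $M(\mathcal E)$ and $M(\mathcal E')$ with $\omega\in[\omega^1,\omega^2]$. Let $M^\circ$ be the part of $M$ with $\omega^1\ll\omega\ll\omega^2$, and set $\Omega:=\pi(M^\circ)$. This set is open.

**Theorem 6.** *Let $\mathcal E$ be smooth and let $K\subseteq\Omega$ be compact. There is $C$ such that for every $\delta\in(0,\frac12]$ and every economy $\mathcal E'$ with $d_H(M,M')\le\delta$, we have $D(\mathcal E',K)\le C\delta$. For each consumer $i$ distinguishable on $\Omega$, we also have $D_i(\mathcal E',K)\le C\delta\log(1/\delta)$.*

*Proof.* By Theorem 1, it suffices to prove the first claim for every compact $K$ and small $\delta$. Since $\pi$ is open on $M^\circ$, there is a compact set $M_0\subseteq M^\circ$ whose image contains a neighborhood of $K$.

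Let $(p,\mathbf w)\in K$ and $x_l\in f_l'(p,w_l)$ for each $l$. Suppose $v:=\sum_lx_l-F(p,\mathbf w)\ne0$, and set

$$q:=p-\sqrt\delta\,v/|v|,\qquad y_l:=w_l+(q-p)\cdot x_l+C_*\delta.$$

Then $(q,\mathbf y)$ is the image of a point of $M_0$, which is within $2\delta$ of a point of $M'$. Let $(q',\mathbf y')$ be the image of the latter point, and let $x_l'$ be equilibrium demands there.

If the constant $C_*$ is large enough, then $(q'-p)\cdot x_l\le y_l'-w_l$. Lemma 1(i) gives $(q'-p)\cdot x_l'\le y_l'-w_l$, and hence $(q-p)\cdot(x_l'-x_l)\le C\delta$. Since $\sum_lx_l'=F(p,\mathbf w)+O(\sqrt\delta)$, summing over $l$ gives $|v|\le C\sqrt\delta$.

Now take $(p,\omega)\in M_0$ with image $(p,\mathbf w)$, and add $(v,-p\cdot v)$ to $\omega_1$. Incomes are unchanged, and for small $\delta$ the endowment remains in $[\omega^1,\omega^2]$. The resulting point lies in $M'$, so it is within $2\delta$ of a zero of $Z$. The value of $Z$ at this point is $-v$, and $Z$ is Lipschitz near $M_0$. Thus $|v|\le C\delta$. $\square$

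This yields consistency with errors of fixed size. Suppose $M$ is compact with positive reach; Shannon (2024, Theorem 2) gives primitive conditions for this. Suppose the observations are iid with support the closed $\varepsilon$-neighborhood of $M$, where $0<\varepsilon<\operatorname{reach}(M)$, and with density bounded below there.

The set $M$ has empty interior. So Shannon (2024, Theorem 3) provides an estimator $\hat M_n$ such that, almost surely, $d_H(\hat M_n,M)\le4\varepsilon_n$ for all large $n$. Here $\varepsilon_n=c_0(\log n/n)^{1/N}$, with $c_0$ sufficiently large.

**Corollary 1.** *Under these assumptions, let $\hat{\mathcal E}_n$ be any economy whose equilibrium set over $[\omega^1,\omega^2]$ is within Hausdorff distance $4\varepsilon_n$ of $\hat M_n$. Almost surely, such an economy exists for all large $n$, and*

$$D_i(\hat{\mathcal E}_n,K)=O(\varepsilon_n\log n)$$

*for each compact $K\subseteq\Omega$ and each consumer $i$ distinguishable on $\Omega$.*

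*Proof.* The true economy eventually qualifies. Apply Theorem 6 with $\delta=8\varepsilon_n$. $\square$

## 6 Appendix

### 6.1 Preliminaries

*Proof of Lemma 1.* By local nonsatiation, any bundle with utility at least $v_i(p,w)$ costs at least $w$ at prices $p$. In (i), $\bar x$ is affordable at $(q,y)$, so $\bar x'$ is such a bundle. Thus $y-(q-p)\cdot x'\ge w$.

For (ii), $e$ is a minimum of affine functions, so it is concave. The lower bound follows from the first observation above, and the upper bound follows by pricing an optimal bundle at $(p,w)$.

No bundle affordable at $(q,e(q))$ has utility above $v_i(p,w)$. Otherwise, since $e(q)>0$ and utility is continuous, scaling that bundle down slightly would contradict the definition of $e(q)$. Thus $v_i(q,e(q))=v_i(p,w)$, and each cost-minimizing bundle is optimal at $(q,e(q))$. Its first $L$ coordinates form a supergradient of $e$ at $q$. This proves (ii).

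For (iii), the gradient of the locally Lipschitz function $e$ agrees almost everywhere with the continuous function $f_i(q,e(q))$. So $e$ is $C^1$ and $\nabla e=f_i(q,e)$ everywhere. Differentiating gives the Hessian. Gronwall's inequality along the segment between $p$ and $q$, applied in both directions, gives the last claim. $\square$

### 6.2 Proof of Theorem 2

Choose $(p,w)\in\operatorname{int}K_1$ and $q^*\ne p$ so close to $p$ that $(q^*,p,w)$ enters the definition of $D_1$. Let $P\subseteq\mathbf R^L_{++}$ be a compact box whose interior contains all prices in $K'$.

For a small constant $\kappa\in(0,1)$, set $a(q):=\kappa\eta\log(|q-p|^2+\eta)$. On $P$,

$$|a|\le C\kappa\hat\eta,\quad|\nabla a|\le\kappa\sqrt\eta,\quad\|D^2a\|\le C\kappa,\quad(|a|+|\nabla a|)\,|q-p|\le C\kappa\eta.\tag{5}$$

Let $s_1=1$ and $s_2=-1$. For $i=1,2$, $q\in P$, and $u>0$, define

$$\tilde e_i(q,u):=e_i(q;p,u)+s_i\chi(u)\,a(q)\big[1+(q-p)\cdot\partial_wf_i(p,u)\big].$$

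Here $\chi$ is smooth, has compact support in $(0,\infty)$, and equals one on a neighborhood of all values $e_i(p;q,y)$ with $(q,y)\in K_i'$.

For small $\kappa$ and $\eta$, nondegeneracy and (5) show that $\tilde e_i$ is concave in $q$, and that each of its tangent planes is the cost function of a strictly positive bundle. By Lemma 1, it increases strictly from $0$ to $\infty$ in $u$. Let $\tilde v_i(q,\cdot)$ be its inverse, with $\tilde v_i(q,0)=0$, and set

$$U_i'(\bar x):=\min_{q\in P}\tilde v_i(q,\bar q\cdot\bar x).$$

This function is continuous and strictly increasing. Leave the other consumers unchanged.

Let $q\in\operatorname{int}P$. A bundle affordable at $(q,\tilde e_i(q,u))$ has utility at most $u$. Equality holds exactly when its cost function is the tangent plane of $\tilde e_i(\cdot,u)$ at $q$. Hence

$$f_i'(q,\tilde e_i(q,u))=\{\nabla_q\tilde e_i(q,u)\},\qquad e_i'(q;p,\tilde e_i(p,u))=\tilde e_i(q,u).$$

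At budgets in $K_i'$ we have $\chi(u)=1$ for small $\eta$. Also $\partial_wf_i(q,e_i(q;p,u))=\partial_wf_i(p,u)+O(|q-p|)$. Taylor's formula and (5) then give

$$\nabla_q\tilde e_i(q,u)-f_i(q,\tilde e_i(q,u))=s_i\nabla a(q)+O(\kappa\eta).$$

The leading terms cancel across the two consumers, so $D(\mathcal E',K')\le\eta$ once $\kappa$ is fixed small enough.

Finally, let $u:=w-a(p)=w+\kappa\hat\eta$, so that $\tilde e_1(p,u)=w$. Since $a(q^*)=O(\eta)$, Lemma 1(iii) gives

$$e_1'(q^*;p,w)=e_1(q^*;p,u)+O(\eta)\ge e_1(q^*;p,w)+c\kappa\hat\eta-C\eta.$$

This proves the theorem. $\square$

### 6.3 Proof of Theorem 3

It remains to prove (i). By compactness, it suffices to treat a box $K=P\times W_1\times\dots\times W_m\subseteq\Omega$ with nonempty interior. Let $R$ bound $|x-f_l(p,w)|$ for all $l$, all $(p,w)\in K_l$, all rival economies, and all $x\in f_l'(p,w)$.

We use two parameters. A small $\kappa\in(0,1]$ is chosen at the end, and a large $C_0\ge1$ is chosen in Lemma 3 as a function of $\kappa$. The constants $C_1,C_2,C_3$ below depend on neither. Set $r:=C_0r_n$. As noted in section 2, we may assume that $r$ is small. Since $r\ge n^{-\alpha}$, this makes $n$ large.

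Let $G:=\lceil r^{-2}\rceil$. Divide each $W_l$ into $G$ closed *cells* of equal length $\lambda_l$, with left endpoints $w_{l,1},\dots,w_{l,G}$.

A *probe* is a list $\theta=(p^\circ,q^\circ,(b_l,\tau_l)_{l\le m})$, where $p^\circ,q^\circ,b_l\in\mathbf R^L$ and $\tau_l\in\mathbf R$ have all coordinates in $r^2\mathbf Z$, and

$$d(p^\circ,P)\le r,\quad|q^\circ-p^\circ|\le2r,\quad|b_l|\le R+1,\quad|\tau_l|\le\sqrt r.$$

There are at most $r^{-C}$ probes. For $\mathbf j\in\{1,\dots,G\}^m$, let $S_\theta(\mathbf j)$ be the set of $(q,\mathbf y)$ such that $|q-q^\circ|\le\kappa r$ and, for every $l$,

$$0\le y_l-w_{l,j_l}-(q-p^\circ)\cdot\big(f_l(p^\circ,w_{l,j_l})+b_l\big)-\tau_l<\lambda_l/2.$$

For small $r$, these sets lie in a fixed compact subset of $\Omega$. For each $\theta$ they are disjoint, because $w\mapsto w+(q-p^\circ)\cdot f_l(p^\circ,w)$ has slope at least $\frac12$. By the covering assumption, each has probability at least $c\kappa^Lr^LG^{-m}$.

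Call nonempty sets $A_1,\dots,A_m\subseteq\{1,\dots,G\}$ *admissible* if, for some $i$,

$$G-|A_l|\le\min\{G/2,\ n^\beta|A_i|\}\qquad\forall l\ne i.\tag{6}$$

**Lemma 3.** *If $C_0$ is large enough, the following holds with probability at least $1-\exp(-n^\beta)$. For every probe and every admissible family, more than $2k$ of the points $\pi(z_t)$ lie in*

$$\bigcup_{\mathbf j\in A_1\times\dots\times A_m}S_\theta(\mathbf j).$$

*Proof.* Fix a probe and a family satisfying (6) with $|A_i|=a$. The union has probability at least $c\kappa^Lr^{L+2}a$. Since $nr_n^{L+2}\ge\max\{k,n^{2\beta}\}$, we can choose $C_0$ so that the expected count is at least $a\max\{4k,n^{2\beta}\}$. By the Chernoff bound, the count is at most $2k$ with probability at most $\exp(-an^{2\beta}/8)$.

The number of choices of the probe, the index $i$, and such a family is at most

$$m\,r^{-C}(G+1)^{a+(m-1)n^\beta a}\le\exp(Can^\beta\log n).$$

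Take a union bound and sum over $a\ge1$. $\square$

The rest of the argument is deterministic. Assume the event in Lemma 3, and let $\mathcal E'$ $(\varepsilon,k)$-rationalize an $(\varepsilon,k)$-sample. For all but at most $2k$ indices, $z_t$ is then within $2\varepsilon\le2r^2$ of a point of $M(\mathcal E')$.

Fix $p\in P$. A *deviation* of consumer $l$ at income $w\in W_l$ is a vector $g=x-f_l(p,w)$ with $x\in f_l'(p,w)$. Let $\Gamma_l$ be the set of all deviations of $l$ at incomes in $W_l$, and set

$$T:=\sup\{|g_1+\dots+g_m|:g_l\in\Gamma_l\},\qquad\delta:=r+\kappa T.$$

We must show that $T\le Cr$. Note that $T\le mR$ and that each $\Gamma_l$ has diameter at most $2T$.

**Lemma 4.** *There is $C_1$ with the following property. Let $\xi$ be a unit vector and $s_1,\dots,s_m\in\mathbf R$. Let $A_l$ index the cells in which $l$ has a deviation $g$ with $\xi\cdot g\le s_l$. If $A_1,\dots,A_m$ are admissible, then $\sum_ls_l\ge-C_1\delta$.*

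*Proof.* Nonemptiness gives $s_l\ge-R$. Replacing $s_l$ by $\min\{s_l,R\}$ does not change $A_l$, so assume $|s_l|\le R$. Fix $\gamma_l\in\Gamma_l$ for each $l$. For a constant $C_2$ chosen below, obtain a probe by rounding

$$p^\circ\approx p,\quad q^\circ\approx p+r\xi,\quad b_l\approx\gamma_l,\quad\tau_l\approx r(s_l-\xi\cdot\gamma_l)+C_2r\delta$$

to the grid $r^2\mathbf Z$.

By Lemma 3, there are $\mathbf j\in\prod_lA_l$ and an index $t$ such that $\pi(z_t)\in S_\theta(\mathbf j)$ and $z_t$ is within $2r^2$ of some $z_t'\in M(\mathcal E')$. Write $\pi(z_t')=(q',\mathbf y')$, and let $x_l'\in f_l'(q',y_l')$ be equilibrium demands at $z_t'$.

Since $j_l\in A_l$, there are $w_l$ in cell $j_l$ and $x_l\in f_l'(p,w_l)$ whose deviation $g_l$ satisfies $\xi\cdot g_l\le s_l$. Write

$$d:=q'-p=r\xi+\zeta,\qquad|\zeta|\le\kappa r+Cr^2.$$

The definition of $S_\theta(\mathbf j)$ gives

$$y_l'-w_l=d\cdot f_l(p,w_l)+rs_l+\zeta\cdot\gamma_l+C_2r\delta+O(r^2),\tag{7}$$

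where the constant in the last term does not depend on $C_2$. On the other hand, $|g_l-\gamma_l|\le2T$, so

$$d\cdot x_l\le d\cdot f_l(p,w_l)+rs_l+\zeta\cdot\gamma_l+2\kappa rT+Cr^2.$$

Fix $C_2$ large enough that these two relations imply $d\cdot x_l\le y_l'-w_l$. Then $d\cdot x_l'\le y_l'-w_l$ by Lemma 1(i). Sum over $l$, using (7) and $|\sum_l\gamma_l|\le T$, to obtain

$$d\cdot\Big(\sum_lx_l'-F(p,\mathbf w)\Big)\le r\sum_ls_l+Cr\delta.$$

Market clearing at $z_t$ and $z_t'$ gives $\sum_lx_l'=F(\pi(z_t))+O(r^2)$. Also $\pi(z_t)$ is within $Cr$ of $(p,\mathbf w)$, and $F$ is locally Lipschitz. The left side is therefore at least $-Cr^2$. Dividing by $r$ proves the lemma. $\square$

*Proof of Theorem 3(i).* Fix a unit vector $\xi$. For each consumer $l$, select one deviation from each cell, and let $\mu_l$ be a median of the $G$ resulting numbers $\xi\cdot g$. For $\sigma\in\{-1,1\}$, let $A_l^\sigma(t)$ index the cells in which $l$ has a deviation with $\sigma(\xi\cdot g-\mu_l)\le t$.

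Each $A_l^\sigma(0)$ has at least $G/2$ elements, so for each sign these sets are admissible. Lemma 4, applied to $\xi$ and $-\xi$, gives

$$\Big|\sum_l\mu_l\Big|\le C_1\delta.\tag{8}$$

Apply Lemma 4 again, with direction $\sigma\xi$ and $s_l=\sigma\mu_l+u_l$. It shows that

$$A_1^\sigma(u_1),\dots,A_m^\sigma(u_m)\text{ admissible}\quad\Longrightarrow\quad\sum_lu_l\ge-2C_1\delta.\tag{9}$$

Define $t_0:=0$ and $t_{a+1}:=(m-1)t_a+3C_1\delta$, and let

$$G_a:=\max_{l,\sigma}\big(G-|A_l^\sigma(t_a)|\big)\le G/2.$$

Fix $i$ and $\sigma$. Take $u_i=-t_{a+1}$ and $u_l=t_a$ for $l\ne i$. These numbers sum to $-3C_1\delta$, so by (9) the corresponding family is not admissible. In view of (6),

$$|A_i^\sigma(-t_{a+1})|\le n^{-\beta}G_a.$$

Every cell has a deviation, so every index outside $A_i^{-\sigma}(t_{a+1})$ belongs to $A_i^\sigma(-t_{a+1})$. Thus $G_{a+1}\le n^{-\beta}G_a$.

Let $H:=\lceil2\alpha/\beta\rceil+1$. Since $G\le2n^{2\alpha}$ and $n$ is large,

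$$|A_i^\sigma(-t_H)|\le n^{-\beta H}G<1$$

for every $i$ and $\sigma$. Hence $|\xi\cdot g-\mu_i|<t_H$ for every $g\in\Gamma_i$.

The number $t_H$ is a fixed multiple of $\delta$, and $\xi$ was arbitrary. Together with (8), this gives

$$T\le C_3(r+\kappa T).$$

Choose $\kappa:=\min\{1,1/(2C_3)\}$. Then $T\le2C_3r$, uniformly in $p$ and $\mathcal E'$. $\square$

### 6.4 Proof of Theorem 4

Choose $(p,\mathbf w)\in\operatorname{int}K$ and write $w:=w_i$. By Lemma 1(ii), there is a ball about $p$ over which the graph of $e_i'(\cdot\,;p,w)$, with the other incomes fixed, lies in $K$ for every utility function. Fix $q\ne p$ in this ball.

If only $U_i$ is changed, then $|e_i'(q;p,w)-e_i(q;p,w)|$ is at most $D_i(\mathcal E',K)$. By Gronwall's inequality it is also at most $CD(\mathcal E',K)$. It suffices to make this difference of order $n^{-1/(L+2)}$, and separately of order $\sqrt\varepsilon$, subject to (i).

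All budgets below lie in a fixed compact set. For a budget $b$, set $u(b):=e_i(p;b)$. Write $b\to b'$ if $b\ne b'$ and the true bundle chosen at $b'$ is affordable at $b$. If $(q_1,y_1)\to(q_2,y_2)$, nondegeneracy gives

$$y_1\ge y_2+(q_1-q_2)\cdot f_i(q_2,y_2)\ge e_i(q_1;q_2,y_2)+c|q_1-q_2|^2.$$

By Lemma 1, $u$ strictly decreases along every arrow, and the loss satisfies

$$u(q_1,y_1)-u(q_2,y_2)\ge c|q_1-q_2|^2.\tag{10}$$

For small $\Delta>0$, set $b_0:=(p,w)$ and $b_\Delta:=(q,e_i(q;p,w-\Delta))$. Then $u(b_0)-u(b_\Delta)=\Delta$.

**Lemma 5.** *Let $\mathcal B$ be a finite set of budgets containing $b_0$ and $b_\Delta$, with no chain of arrows from $b_0$ to $b_\Delta$. There is a continuous, concave, strictly increasing $U_i'$ for which the true bundle is optimal at every budget in $\mathcal B$, and*

$$e_i'(q;p,w)\le e_i(q;p,w)-c\Delta.$$

*Proof.* Adding an arrow from $b_\Delta$ to $b_0$ creates no cycle. Number the budgets so that all arrows go from lower to higher indices, and let $p_t$ and $\bar x_t$ be their prices and true bundles. Then $\bar p_t\cdot(\bar x_s-\bar x_t)>0$ for $s<t$.

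Set $V_1:=0$ and $\lambda_1:=1$. Recursively choose $V_t<V_{t-1}$ small enough, and then $\lambda_t>0$ large enough, that for all $s<t$,

$$V_t\le V_s+\lambda_s\bar p_s\cdot(\bar x_t-\bar x_s),\qquad V_s\le V_t+\lambda_t\bar p_t\cdot(\bar x_s-\bar x_t).$$

Afriat's function $U_i'(\bar x):=\min_t[V_t+\lambda_t\bar p_t\cdot(\bar x-\bar x_t)]$ makes each $\bar x_t$ optimal, with utility $V_t$. It ranks $b_\Delta$ above $b_0$. Thus $e_i'(q;p,w)\le e_i(q;p,w-\Delta)$, and Lemma 1(iii) gives the claim. $\square$

*The sampling term.* Let $\mathcal B$ consist of $b_0$, $b_\Delta$, and consumer $i$'s budgets at $z_1,\dots,z_n$. A chain from $b_0$ to $b_\Delta$ through $j$ sample budgets has losses $\ell_1,\dots,\ell_{j+1}$ summing to $\Delta$. By (10) and the Cauchy–Schwarz inequality, $|q-p|\le C\sqrt{(j+1)\Delta}$. So $j\ge c/\Delta$ for small $\Delta$.

By Lemma 1(iii), the price and the value of $u$ at a sample budget have a bounded joint density. By (10), a step with loss $\ell$ confines the next price to a ball of volume $C\ell^{L/2}$. The expected number of such chains is therefore at most

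$$n^j\int_{\ell_1+\dots+\ell_j\le\Delta}\prod_{s=1}^jC\ell_s^{L/2}\,d\ell\le(Cn)^j\Big(\frac\Delta j\Big)^{jL/2}\frac{\Delta^j}{j!}\le\big(C'n\Delta^{L+2}\big)^j.$$

The last step uses $j!\ge(j/3)^j$ and $\Delta/j\le C\Delta^2$.

Take $\Delta:=(2C'n)^{-1/(L+2)}$. Summing $2^{-j}$ over $j\ge c/\Delta$ shows that with probability tending to one there is no chain. Lemma 5 then gives the required economy, in which each $z_t$ remains an equilibrium with the same allocation.

*The error term.* Let $\varepsilon>0$ and set $\sigma:=c_1\varepsilon$, with $c_1$ small. Divide price space into slabs indexed by

$$\iota(q'):=\left\lfloor\frac{(q'-p)\cdot(q-p)}{|q-p|\sqrt\sigma}\right\rfloor.$$

At each $z_t=(p_t,\omega_t)$, change consumer $i$'s income by $O(\sigma)$ so that the new value of $u$ lies in $w+\sigma(\iota(p_t)+2\mathbf Z)$. Add the resulting change in the chosen bundle to that consumer's endowment. For small $\varepsilon_0$, this gives an equilibrium $z_t'$ of $\mathcal E$ with the new income. For small $c_1$, both the point and its allocation move by at most $\varepsilon/2$.

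Let $\mathcal B$ consist of the new budgets, $b_0$, and $b_\Delta$, where $\Delta\in\sigma(\iota(q)+2\mathbf Z)$. All these budgets obey the same parity rule. An arrow between adjacent slabs therefore loses at least $\sigma$. By (10), an arrow between slabs whose indices differ by $j\ge2$ loses at least $c(j-1)^2\sigma$.

Any chain from $b_0$ to $b_\Delta$ thus loses at least $c\sigma\iota(q)\ge c_2\sqrt\sigma$. For small $\sigma$, we can choose $\Delta$ in the required progression between $c_2\sqrt\sigma/3$ and $c_2\sqrt\sigma/2$. There is then no chain. Lemma 5 gives an economy in which each $z_t'$ is an equilibrium with the allocation just constructed, and whose welfare error is at least $c\sqrt\varepsilon$.

Using whichever of the two economies has the larger error proves the theorem. $\square$
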